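# THE COMPLEXITY OF ALIGNING MUSIC UNDER A TEMPO PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the time needed to align a score with a recording exactly when changes of tempo are penalized quadratically, as in the alignment function of Shalev-Shwartz, Keshet and Singer. For a score and a recording of length $n$, standard dynamic programming takes cubic time. We prove that if the acoustic features and the weights are of fixed scale, an optimal alignment of a score with at least $\sqrt n$ notes uses only tempo ratios of size $O(\sqrt n)$. This gives an exact algorithm that runs in time $O(n^{5/2})$ on all scores. More generally, the time is $O(n^{5/2}R^{1/4})$, where $R$ is the range of the acoustic term relative to the weight of the tempo term. We then show that both exponents are optimal throughout the range $1\le R\le n^2$, unless satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search. The lower bound holds already for monophonic scores with twelve pitches and notes of equal length.

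## 1. INTRODUCTION

An alignment assigns to each note of a score the time at which it starts in a recording. Two kinds of evidence help in finding it. The recording should sound like the note at the assigned time, and the tempo implied by the assigned times should change slowly. Shalev-Shwartz, Keshet and Singer [11] combine the two in a linear function with learned weights. Nine of their features are acoustic, and the tenth is the sum of the squared changes in relative tempo.

Their learning guarantees are stated for the exact maximizer of this function. Their dynamic program enumerates tempo ratios, and for the experiments they keep only five ratios. It is natural to ask which ratios an exact maximizer can actually need, and how long it takes to find one.

A change of tempo involves three consecutive notes. A dynamic program therefore remembers a note, its start time and the current tempo, which makes $n^3$ states. We show that most of these states are unnecessary. An optimal alignment can reach a large tempo ratio only gradually, and doing so uses up the recording. For features of fixed scale, $O(n^{5/2})$ states remain, and each can be processed in constant amortized time.

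We also show that the remaining states are, in effect, all needed. The tempo penalty can be made to evaluate a Boolean formula, and an instance of length $n$ can test $n^{5/2-o(1)}$ truth assignments. The matching bounds hold at every scale. If the acoustic term has range $R=n^\rho$ relative to the tempo weight, with $0\le\rho\le2$, then the exponent of the problem is
$$\frac52+\frac\rho4 .$$
The upper bound is unconditional, and the lower bound is a reduction from formula satisfiability.

**Related work** For $k$ notes, $T$ frames and a set $M$ of tempo ratios, the procedure of [11] takes time $O(kT|M|^2)$, where $|M|\le T^2$. Dynamic programming over pairs of consecutive positions, as used for active contours [4], takes time $O(kT^3)$. The distance transform of Felzenszwalb and Huttenlocher [8] reduces this to $O(kT^2)$, which is the best previous exact bound we know of. Raphael [10] studies alignment with a latent continuous tempo, and Deriso and Boyd [7] note that a second-order penalty squares the state space of time warping.

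For dynamic time warping without such a penalty, quadratic conditional lower bounds appear in [1, 6]. Abboud, Hansen, Vassilevska Williams and Williams [2] derived quadratic bounds for sequence comparison from formula satisfiability. We take from them the idea of simulating Barrington's branching programs [5] by an alignment. Their gadgets are designed for first-order costs, and we know of no earlier superquadratic bound for a tempo penalty.

The choice of assumption matters, since the APSP and 3SUM hypotheses [3] and the fixed-width exponential time hypotheses (see [9]) were recently refuted. We use none of these. Beating exhaustive search by an exponential factor remains open even for CNF formulas of unbounded width [9, Sec. 1.2], and our reduction accepts arbitrary formulas.

## 2. PROBLEM SETTING

We follow the notation of [11] and mark sequences by a bar. A score has $k\ge3$ notes with pitches $p_1,\dots,p_k$ and integer start times $s_1<\dots<s_k$. Notes that start together are treated as one note whose acoustic features are summed. Thus we omit the small window within which [11] lets the notes of a chord spread. The recording consists of $T\ge k$ frames $\mathbf x_1,\dots,\mathbf x_T$. We write
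$$d_i=s_i-s_{i-1},\qquad S=s_k-s_1,\qquad n=\max\{S,T\}.$$

An *alignment* is a sequence of integers $1\le y_1<\dots<y_k\le T$. Its *gaps* are $g_i=y_i-y_{i-1}$ and its *tempo ratios* are $\mu_i=g_i/d_i$, for $2\le i\le k$. The alignment function of [11] maximizes
$$\sum_{i=1}^k\sum_{j=1}^9 w_j\hat\phi_j(\mathbf x_{y_i},p_i)+w_{10}J(\bar\mu),\qquad J(\bar\mu)=\sum_{i=3}^k(\mu_i-\mu_{i-1})^2 .$$
We assume that tempo changes are penalized, so $w_{10}<0$. Dividing by $w_{10}$ gives the problem of minimizing
$$F(\bar y)=\sum_{i=1}^k c_i(y_i)+J(\bar\mu), \tag{1}$$
where $c_i(t)$ is the cost of starting note $i$ at frame $t$. The *range* of the instance is
$$R=\max\Big\{1,\ \max_{i,t,t'}|c_i(t)-c_i(t')|\Big\}.$$
For a fixed weight vector and bounded features, $R$ is a constant. Our upper bounds allow arbitrary tables $c_i(t)$. Running times count arithmetic operations, comparisons and table look-ups.

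Sec. 3 bounds the tempo ratios of optimal alignments, and Sec. 4 turns the bound into an algorithm. Sec. 5 states the lower bound and constructs a phrase that evaluates a formula. Sec. 6 assembles such phrases into a hard instance. Open questions appear in Sec. 7.

## 3. A LIMIT ON THE OPTIMAL TEMPO

A vehicle with bounded acceleration that starts from rest reaches speed only $O(\sqrt T)$ on a track of length $T$. Eq. (1) imposes no bound on acceleration, and comparison with an evenly spaced alignment gives only a weak global bound on $J$. We use a local exchange instead. We cut off a peak of the tempo curve and distribute the frames it occupied among the nearby notes.

**Theorem 1.** *Every minimizer of $F$ satisfies, for all $j$,*
$$\mu_j\le\mu^\star:=\frac{5T}{k-1}+9\,T^{1/2}R^{1/4}.$$

*Proof.* We first show that for every integer $1\le\ell\le k-1$,
$$\mu_j\le 5T/\ell+2\ell\sqrt R. \tag{2}$$
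Put $H=T/\ell>1$ and assume $\mu_j>H$. Let $I\subseteq\{2,\dots,k\}$ be the maximal interval containing $j$ on which $\mu_i>H$. Since $\sum_i\mu_i\le\sum_i g_i<T$, we have $|I|<\ell\le k-1$.

*Cutting the peak.* Let $f_i=\mu_i-H$ on $I$ and $f_i=0$ elsewhere, and put $\bar\mu'=\bar\mu-\bar f$. Corresponding increments of $\bar\mu'$ and $\bar f$ have nonnegative product. Also, $\bar f$ vanishes at some index within distance $\ell$ of $j$. By the Cauchy–Schwarz inequality,
$$J(\bar\mu)\ge J(\bar\mu')+J(\bar f)\ge J(\bar\mu')+f_j^2/\ell. \tag{3}$$

*Returning the frames.* Let $\theta_i=\max\{0,\ell-|i-j|\}$ for $2\le i\le k$. There are at least $\ell$ indices, so $\sum_i d_i\theta_i\ge\ell^2/2$. Put
$$\bar\mu''=\bar\mu'+\lambda\bar\theta,\qquad \lambda=\frac{\sum_i d_if_i}{\sum_i d_i\theta_i}\le\frac{2H}{\ell}.$$
The sum of the products of the increments of $\bar\mu'$ and $\bar\theta$ telescopes to
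$$2\mu'_j-\mu'_{\max\{2,j-\ell\}}-\mu'_{\min\{k,j+\ell\}}\le2H .$$
Since $J(\bar\theta)\le2\ell$, we get
$$J(\bar\mu'')\le J(\bar\mu')+4\lambda H+2\ell\lambda^2\le J(\bar\mu')+16H^2/\ell. \tag{4}$$
Let $\bar y''$ be the real sequence that starts at $y_1$ and has gaps $d_i\mu''_i$. All these gaps are at least 1. Only gaps with $|i-j|<\ell$ have changed, and their sum is preserved. Hence $\bar y''$ has the same endpoints as $\bar y$ and differs from it in fewer than $2\ell$ positions.

*Rounding.* Draw a single $\xi$ uniformly from $[0,1)$ and set $\hat y_i=\lfloor y''_i+\xi\rfloor$. This rounding is unbiased and fixes integers. It replaces each gap by its floor or its ceiling, so the result is an alignment. Each rounded tempo ratio has variance at most $1/4$, so the difference of two consecutive ratios has variance at most 1. At most $2\ell$ of these differences are random. Rounding therefore increases $J$ by at most $2\ell$ in expectation.

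The acoustic cost has increased by at most $2\ell R$. Optimality of $\bar y$, together with Eqs. (3) and (4), gives
$$f_j^2/\ell\le16H^2/\ell+2\ell+2\ell R.$$
Thus $f_j\le4H+2\ell\sqrt R$, which proves Eq. (2).

If $R\le T^2$, take $\ell=\min\{k-1,\lceil T^{1/2}R^{-1/4}\rceil\}$. If $R>T^2$, the theorem follows from $\mu_j<T$. ∎

## 4. EXACT CALCULATION OF THE BEST ALIGNMENT

By Thm. 1, it suffices to consider gaps $g_i\le L_i:=\min\{T,\lceil d_i\mu^\star\rceil\}$. Under this restriction, let $D(i,t,g)$ be the least cost of aligning the first $i$ notes with $y_i=t$ and $y_{i-1}=t-g$. Fig. 1 computes these values.

> **Input:** costs $c_i(t)$ and score intervals $d_i$
>
> **Initialize:** $D(2,t,g)=c_1(t-g)+c_2(t)$ for $1\le g\le L_2$ and $g<t\le T$; unassigned entries are $+\infty$
>
> **Recursion:** for $i=3,\dots,k$ and $t=1,\dots,T$:
>
> 1. Form the lower envelope $\psi(\mu)=\min_{1\le g'\le L_{i-1}}\{D(i-1,t,g')+(\mu-g'/d_{i-1})^2\}$.
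> 2. For $g=1,\dots,\min\{L_i,T-t\}$, set $D(i,t+g,g)=c_i(t+g)+\psi(g/d_i)$.
>
> **Output:** $\min_{t,g}D(k,t,g)$, and the alignment obtained by tracing back

**Figure 1.** Exact alignment using the tempo limit.

**Theorem 2.** *The algorithm of Fig. 1 finds a minimizer of $F$ over all alignments in time*
$$O\big(\min\{kT^2,\ ST^2/k+ST^{3/2}R^{1/4}\}\big)\le O\big(\min\{n^3,\ n^{5/2}R^{1/4}\}\big).$$

*Proof.* The recursion minimizes $F$ subject to $g_i\le L_i$, and by Thm. 1 this restriction excludes no minimizer. The function $\psi$ is the lower envelope of congruent parabolas whose centers are sorted. By the linear-time scan of [8], it can be built and evaluated at the sorted points $g/d_i$ in time $O(L_{i-1}+L_i)$. The total time is $O(T\sum_iL_i)$, which also covers computing $R$. Since $\sum_iL_i=O(\min\{kT,S\mu^\star\})$, the first bound follows. For the second bound, note that $k\le n$, that $kT^2\le n^{5/2}$ when $k\le\sqrt n$, and that $ST^2/k\le n^{5/2}$ otherwise. ∎

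## 5. EVALUATING A FORMULA WITH A PHRASE

The next theorem says that any polynomial improvement of Thm. 2 would yield a faster satisfiability algorithm.

**Theorem 3.** *Fix a rational $\rho\in[0,2]$ and $\varepsilon\in(0,1]$. Consider instances with twelve pitches, all $d_i=1$, integer costs that depend only on the pitch and the frame, and $R\le5\cdot10^7\,n^\rho$. If $\min F$ can be computed on these instances in time $O(n^{5/2+\rho/4-\varepsilon})$, then satisfiability of a Boolean formula with $N$ variables and size $Z$ can be decided in time*
$$2^{(1-\varepsilon/3)N+O(\sqrt N)}\operatorname{poly}(Z).$$

For $\rho=0$, the score and the recording in our construction are strings over fixed finite alphabets.

The theorem also applies to the feature model of [11]. Space the notes four frames apart, so that no interval is treated as part of a chord. Take $w_1=1$, $w_{10}=-16$ and all other weights zero. Let the energy in each pitch band be a constant minus the required cost.

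The proof occupies this section and the next. Let $\Phi$ be the formula, and assume that $N$ is large. We write $a\lesssim b$ for $a\le b\cdot2^{O(\sqrt N)}\operatorname{poly}(Z)$.

**Encoding assignments.** Put $\nu=N/(5/2+\rho/4)$. After adding dummy variables if necessary, divide the variables into five groups of sizes
$$N_0=\lceil\nu\rceil,\quad N_1=\lceil(1-\rho/2)\nu\rceil,\quad N_2=\lceil N_1/2\rceil,\quad N_3=N_4=\lceil\rho\nu/2\rceil .$$
Group 0 will be selected by a position in the score. Groups 1 and 2 will be selected by a coarse start time and tempo, and groups 3 and 4 by fine corrections to them.

Let $b=\lceil\sqrt N\rceil$, and let $q_1<q_2<\cdots$ be the primes above $2^b$. We use $O(\sqrt N)$ of them, all below $2^{b+1}$. For $1\le g\le4$, let $\Lambda_g$ be the product of the first $\lceil N_g/b\rceil$ of these primes. Then $\Lambda_g$ is odd and $2^{N_g}\le\Lambda_g\lesssim2^{N_g}$.

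Divide group $g$ into chunks of $b$ variables, the last possibly shorter. An integer *encodes* the assignment that gives chunk $a$ the lowest bits of its residue modulo $q_a$. By the Chinese remainder theorem, every assignment to group $g$ is encoded by some residue modulo $\Lambda_g$.

**The program.** We use the following consequence of the theorems of Spira [12] and Barrington [5]. From $\Phi$ one can compute in polynomial time a list of $\operatorname{poly}(Z)$ instructions, each of which reads one variable and accordingly applies one of two permutations of $\{1,\dots,5\}$. The composition is the identity if $\Phi$ is false and a 5-cycle if $\Phi$ is true.

Place these instructions, in order, in distinct *slots* $j\in\{2,\dots,P-2\}$, subject to two rules:

- An instruction that reads chunk $a$ of group 1 or 3 gets a slot $j\equiv0\pmod{q_a}$.
- An instruction that reads chunk $a$ of group 2 or 4 gets a slot $j\equiv1\pmod{q_a}$.

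This is possible with a prime $P\lesssim1$ that exceeds all the primes $q_a$ in use.

For a bit $\omega$ and integers $u,h$, let $\pi_j(\omega,u,h)$ be the permutation applied in slot $j$ when its variable is read as follows. A variable of group 0 has value $\omega$, a variable of group 1 or 2 is decoded from $u$, and a variable of group 3 or 4 is decoded from $h$. If no instruction occupies $j$, then $\pi_j$ is the identity. The placement rules give the following property.

**(A)** If $u^{(j)}$ and $h^{(j)}$ are integer arithmetic progressions in $j$, then all the permutations $\pi_j(\cdot,u^{(j)},h^{(j)})$ read the same assignment to groups 1, 2, 3 and 4. It is the one encoded by $u^{(0)},u^{(1)},h^{(0)}$ and $h^{(1)}$, respectively.

**Phrases.** For each assignment to group 0 we make a *phrase* of $r=4P$ notes, divided into bars $0,\dots,P-1$ of four notes each. Bar $j$ carries a bit $\omega_j$. This is the value of the group-0 variable read in slot $j$, or 0 if there is none. Put
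$$K=2400,\qquad X=16P(\Lambda_3-1),\qquad M=KX+168 .$$

A *placement* gives each note $i$ of the phrase an integer *cell* $u_i$ and an integer *offset* $o_i$. For notes 1 and $r$, only the offset 0 is *admissible*, and we put $h_i=m_i=0$. For the other notes, an admissible offset has the form
$$o_i=Kh_i+m_i,\qquad h_i\in\mathbb Z,\quad |h_i|\le X,$$
where $m_i$ is as in the following table, with *states* $\sigma,\sigma'\in\{0,\dots,6\}$.

| Position in the bar | first | second | third | fourth |
|---|---|---|---|---|
| $m_i$ | $0$ | $-28\sigma$ | $\sigma'-7\sigma$ | $4\sigma'$ |

Each note chooses its states separately. For the third note of bar $j$, the pair $(\sigma,\sigma')$ must be one of the following *moves*:

- In any bar, $(0,0)$.
- In bar 0, $(0,6)$, provided that $u_i\equiv0\pmod P$.
- In bars $1,\dots,P-2$, $(6,1)$, provided that $u_i\equiv1\pmod P$.
- In bars $1,\dots,P-2$, $(\sigma,\pi(\sigma))$ for $1\le\sigma\le5$, where $\pi=\pi_{u_i\bmod P}(\omega_j,u_i,h_i)$.
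- In bar $P-1$, $(\sigma,0)$ for $2\le\sigma\le5$.

We have $|m_i|\le168$, so $o_i$ determines $h_i$ and $m_i$, and $|o_i|\le M$. The offset 0 is always admissible.

Admissibility concerns one note at a time. Consistency between the notes will come from the tempo penalty, which can be written as a sum of squares in two ways.

**Two identities.** Write $\Delta^2a_i=a_{i+1}-2a_i+a_{i-1}$. For a sequence $\bar a$ that vanishes outside $\{2,\dots,r-1\}$, let $E(\bar a)=\sum_{i\in\mathbb Z}(\Delta^2a_i)^2$. Expanding its first three and last three terms gives
$$E(\bar a)=G_1(\bar a)+\sum_i\kappa_ia_i^2, \tag{5}$$
$$G_1(\bar a)=\tfrac12(2a_2-4a_3+a_4)^2+\sum_{i=4}^{r-3}(\Delta^2a_i)^2+\tfrac12(a_{r-3}-4a_{r-2}+2a_{r-1})^2 .$$
Here $\kappa_2=\kappa_{r-1}=4$, $\kappa_3=\kappa_{r-2}=-3$, $\kappa_4=\kappa_{r-3}=\frac12$, and all other $\kappa_i$ are zero.

Next, write the entries of $\bar m$ in bar $j$ as $(0,\alpha_j,\beta_j,\gamma_j)$, with $\gamma_{-1}=\gamma_{P-1}=0$. We have
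$$(\beta-2\alpha)^2+(\alpha-2\beta+\gamma)^2+(\beta-2\gamma)^2=(\alpha-4\beta+\gamma)^2+4\alpha^2-10\beta^2+4\gamma^2,$$
$$(\gamma+\alpha)^2=\tfrac17(7\gamma+\alpha)^2+\tfrac67\alpha^2-6\gamma^2 .$$
Applying the first identity within bars and the second between bars gives
$$E(\bar m)=G_2(\bar m)+\sum_i\kappa'_im_i^2, \tag{6}$$
$$G_2(\bar m)=\sum_{j=0}^{P-1}\Big[(\alpha_j-4\beta_j+\gamma_j)^2+\tfrac17(7\gamma_{j-1}+\alpha_j)^2\Big].$$
Here $\kappa'_i$ equals $0,\frac{34}7,-10,-2$ at the four positions of a bar.

The diagonal terms in Eqs. (5) and (6) can be cancelled by acoustic costs. Define the *price* of an admissible offset by
$$\chi_i=-\kappa_i(o_i^2-m_i^2)-\kappa'_im_i^2-\mathbb 1[i=3\text{ and }m_i=6].$$
Prices are integers of absolute value at most $9M^2+1$, and the offset 0 has price 0. The *value* of an admissible placement is $E(\bar o)+\sum_i\chi_i$.

**Lemma 4.**

*(a) Every admissible placement has value at least $-1$.*

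*(b) If an admissible placement has negative value and its cells form an arithmetic progression, then $\Phi$ is satisfiable.*

*(c) Suppose that $\Phi$ is satisfiable, and let $U$ be any set of $P\Lambda_1$ consecutive integers. Then some phrase has an admissible placement of value $-1$ in which $u_3\in U$ and the cells form an arithmetic progression with step $1\le\delta\le P\Lambda_2$.*

*Proof.* Apply Eq. (5) to $\bar o$ and $\bar m$, and Eq. (6) to $\bar m$. The value equals
$$\big[G_1(\bar o)-G_1(\bar m)\big]+G_2(\bar m)-\mathbb 1[m_3=6]. \tag{7}$$
Each linear form $L$ that is squared in $G_1$ contributes to the bracket, with weight $\frac12$ or 1, the quantity
$$KL(\bar h)\,\big(KL(\bar h)+2L(\bar m)\big).$$
We have $2|L(\bar m)|\le14\cdot168<K$. The contribution is therefore zero if $L(\bar h)=0$ and at least 1 otherwise. The terms of $G_2$ are nonnegative integers. This proves (a).

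Suppose the value is negative. Then $m_3=6$, all the forms $L(\bar h)$ vanish, and $G_2(\bar m)=0$. In particular, $h_3,\dots,h_{r-2}$ is an arithmetic progression.

The map $(\sigma,\sigma')\mapsto\sigma'-7\sigma$ is injective on pairs of states. Hence $\alpha_j-4\beta_j+\gamma_j=0$ says that the move of bar $j$ leads from the state of its second note to the state of its fourth note. The equation $7\gamma_{j-1}+\alpha_j=0$ says that each move starts where the preceding one ended.

The first move is $(0,6)$, so the second is $(6,1)$. Thus $u_3\equiv0$ and $u_7\equiv1\pmod P$. Since the cells form a progression, $u_{4j+3}\equiv j\pmod P$ for all $j$. Bars $2,\dots,P-2$ therefore execute their slots, starting from state 1. By (A), applied to $u^{(j)}=u_{4j+3}$ and $h^{(j)}=h_{4j+3}$ for $j\le P-2$, they read a single assignment. The last move requires the resulting state to differ from 1, so this assignment satisfies $\Phi$. This proves (b).

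For (c), fix a satisfying assignment and take the phrase of its restriction to group 0. Choose $u_3\in U$ that is divisible by $P$ and encodes group 1. Choose $1\le\delta\le P\Lambda_2$ such that $u_3+4\delta$ is congruent to 1 modulo $P$ and encodes group 2.

Since $\Lambda_3=\Lambda_4$ is odd, there are even integers $h_3,\delta'\in[0,2\Lambda_3-2]$ such that $h_3$ encodes group 3 and $h_3+4\delta'$ encodes group 4. Put $h_i=h_3+(i-3)\delta'$ for $3\le i\le r-2$. These numbers are even and lie in $[0,X/2]$. Put
$$h_2=2h_3-h_4/2,\qquad h_{r-1}=2h_{r-2}-h_{r-3}/2 .$$
Then all $|h_i|\le X$ and all $L(\bar h)=0$. Finally, let $\bar m$ record the moves $(0,6)$ and $(6,1)$, the run of the program, and the return to state 0. Eq. (7) then equals $-1$. ∎

Twelve pitches suffice to specify the admissible offsets and their prices. Notes 1 and $r$ share one pitch, the *anchor*. Notes $2,3,4,r-3,r-2,r-1$ use six more. The inner bars use five: one for each of the first, second and fourth positions, and two for the third position, according to $\omega_j$.

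## 6. THE HARD INSTANCES

We now need a recording in which any phrase can be placed at any of the start times and tempi used in Lemma 4(c). Different tempi are not equally cheap to reach, and this difference could overwhelm the gain of 1. We remove it by forcing the gaps to grow from 1 to a common maximum $V$ and then return to 1. On a lattice of spacing $Q$, the cost of doing so is at least $Q$ times the total variation of the gaps. Remaining at an intermediate tempo on the way down costs nothing extra.

**The construction.** Put
$$Q=8M+1,\quad v=3P\Lambda_2,\quad V=Qv,\quad A=Qv(v-1)/2,\quad \Pi=13Q^2 .$$
For convenience we allow negative frame numbers. Cell $u$ consists of the frames $2Qu+o$ with offset $-Q\le o<Q$.

The *test zone* begins with the first cell that lies entirely after frame $A+4vV$. It consists of a *buffer* of $5Pv$ cells, a *core* of $P\Lambda_1+8Pv$ cells, and another buffer of $5Pv$ cells. Let $C$ be the least multiple of $Q$ that lies at least $2vV$ frames beyond the test zone.

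A note placed strictly between frames 0 and $C$ is either *legal* or *illegal*. An illegal note costs $\Pi$. The legal positions are as follows:

- In the *gate* $[A,A+2vV]$, they are the frames $A+jV$, at cost 0.
- In the core, they are the frames whose offset is admissible for the pitch and the cell. The cost is the price of the offset.
- In the buffers, they are the frames with offset 0, at cost 0.
- Elsewhere between 0 and $C$, they are the multiples of $Q$, at cost 0.

The intervals $[-4v,0]$ and $[C,C+4v]$ are the *brakes*. Every note placed in a brake costs $-\Pi$. Beyond the brakes all costs are zero.

The score is the concatenation of all the phrases, padded at each end with $C+4v+1$ anchor notes. All $d_i$ equal 1. If the score has $k$ notes, the frames are $-k,\dots,C+k$.

**Decomposing the cost.** Fix an alignment $\bar y$. Let $B$ be the number of illegal notes plus the number of unoccupied brake frames. A *test note* is a legal note in the test zone. Let $o_i$ be the offset of note $i$ if it is a test note, and let $o_i=0$ otherwise. Every phrase thus receives an admissible placement. Put
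$$z_i=y_i-o_i,\qquad\zeta_i=\Delta^2z_i,\qquad\eta_i=\Delta^2o_i,\qquad e_i=\zeta_i^2+2\zeta_i\eta_i .$$
We refer to the notes $i-1,i,i+1$ as *triple* $i$.

Each phrase begins and ends with offset zero. Hence $\sum_i\eta_i^2$ is the sum of $E(\bar o)$ over the phrases, and
$$F'(\bar y):=F(\bar y)+(8v+2)\Pi=\sum_{i=2}^{k-1}e_i+\sum_{\text{phrases}}\text{value}+\Pi B. \tag{8}$$
Define the threshold
$$\Theta=2Q(V-1)-2(Q-1)=2(Q-1)^2+2(v-1)Q^2 .$$

**Lemma 5.** *If $\Phi$ is satisfiable, then $\min F'\le\Theta-1$.*

*Proof.* Apply Lemma 4(c) with $U$ equal to the middle $P\Lambda_1$ cells of the core. The step satisfies $\delta\le v/3$, so the resulting progression of cells stays in the core even when extended by one term at each end. Construct $\bar z$ by listing its gaps.

1. Use unit gaps up to frame 0, and then the gaps $Q,2Q,\dots,(v-1)Q$, which reach $A$.
2. Cross the gate with $2v$ gaps of length $V$.
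3. Use the gaps $(v-1)Q,\dots,(2\delta+1)Q$. Use the last of these between 1 and $2\delta$ times, so as to reach a frame congruent to $2Qu_3$ modulo $2\delta Q$. This is possible because each repetition shifts the residue by $Q$. This step takes fewer than $2vV$ frames, so it ends before the test zone.
4. Use gaps $2\delta Q$ until the test zone has been passed. One of the frames visited is $2Qu_3$.
5. Decrease the gap by $Q$ at a time until it equals $Q$. This happens before frame $C$. Continue with gaps $Q$ up to $C$, and use unit gaps afterwards.

Index these positions so that the third note of the chosen phrase lands at $2Qu_3$. The padding fills both brakes, and all notes lie in $[-k,C+k]$. Add the offsets from Lemma 4(c) to the chosen phrase. Since $2M<Q$, the result is an alignment, and it has $B=0$.

The chosen phrase has value $-1$ and the others have value 0. We have $\zeta_i=0$ whenever $\eta_i\ne0$. Hence $\sum_ie_i=\sum_i\zeta_i^2=2(Q-1)^2+2(v-1)Q^2=\Theta$. ∎

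**Lemma 6.** *If $\Phi$ is unsatisfiable, then $F'(\bar y)\ge\Theta$ for every alignment $\bar y$.*

*Proof.* Since $2|\eta_i|\le8M=Q-1$, every triple satisfies
$$e_i\ge|\zeta_i|\,(|\zeta_i|-Q+1)\ge Q|\zeta_i|-Q^2. \tag{9}$$
Call a triple *regular* in either of two cases.

- All its notes are test notes. Then $2Q$ divides $\zeta_i$, so $e_i\ge(Q+1)|\zeta_i|$.
- All its notes have $o_i=0$ and lie at multiples of $Q$. Then $e_i=\zeta_i^2\ge Q|\zeta_i|$.

Call a triple or a phrase *spanning* if it has a note in the core and a note outside the test zone. At most four triples and two phrases are spanning. A triple of legal notes is regular or spanning.

*Paying for negative phrases.* Consider a phrase of negative value that consists of test notes. By Lemma 4(b), its cells do not form a progression, so it contains a triple with $\zeta_i\ne0$. For this triple $e_i\ge Q|\zeta_i|+1$. We use the extra 1 to cancel the value of the phrase. After these cancellations, regular triples still contribute at least $Q|\zeta_i|$ to Eq. (8).

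Every negative phrase has a note in the core. Each remaining negative phrase therefore contains an illegal note or is spanning. By Lemma 4(a), these phrases contribute at least $-B-2$ in total.

*The case $B\ge2v$.* A triple with $\eta_i=0$ has $e_i\ge0$. An irregular triple with $\eta_i\ne0$ contains an illegal note or is spanning, so there are at most $3B+4$ of them. Eqs. (8) and (9) give
$$F'\ge(10Q^2-1)B-4Q^2-2\ge2Q^2B\ge4QV>\Theta. \tag{10}$$

*A bound for $B<2v$.* Each brake now contains two adjacent occupied frames. Let $i_-$ be the later note of the last such pair in the left brake. Let $i_+$ be the earlier note of the first such pair in the right brake.

Every brake note strictly between $i_-$ and $i_+$ can be charged to its own unoccupied brake frame: the preceding frame in the left brake, and the following frame in the right brake. Thus at most $B$ notes strictly between $i_-$ and $i_+$ are illegal or lie in a brake.

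Among the triples $i_-,\dots,i_+$, at most $3B$ contain such a note, at most four contain $i_-$ or $i_+$, and at most four are spanning. The rest are regular. All triples outside this range have $\eta_i=0$, and so $e_i\ge0$.

Let $\hat g$ be the largest gap of $\bar z$ between notes $i_-$ and $i_+$. The gaps just before $i_-$ and just after $i_+$ equal 1, so
$$\sum_{i=i_-}^{i_+}|\zeta_i|\ge2(\hat g-1). \tag{11}$$
Consequently,
$$F'\ge2Q(\hat g-1)+(10Q^2-1)B-8Q^2-2. \tag{12}$$
There are $2v$ open intervals between consecutive legal frames of the gate, and one of them contains no note. Hence $\bar y$ has a gap of length at least $V$ across that interval, and $\hat g\ge V-2M$.

*The case $1\le B<2v$.* Eq. (12) gives
$$F'\ge2Q(V-1)-4QM+2Q^2-3\ge\Theta .$$

*The case $B=0$.* Here $y_{i_-}=0$ and $y_{i_+}=C$. If a gap of $\bar y$ between these notes is at least $2V$, then $\hat g\ge2V-2M$. Since $V\ge15Q$, Eq. (12) gives
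$$F'\ge2Q(V-1)+2QV-4QM-8Q^2-2\ge\Theta .$$

Otherwise all these gaps are shorter than $2V$. A buffer has $10PV$ frames and a phrase has $4P$ notes, so no triple or phrase is spanning. In particular, every negative phrase has been cancelled. The gap found in the gate ends before the core, so $\hat g\ge V$.

Only the triples $i_-$ and $i_+$ can now be irregular within the range. For each of them $\eta_i=0$ and $|\zeta_i|=g-1$, where $g$ is a positive multiple of $Q$. Therefore
$$e_i-Q|\zeta_i|=(g-1)(g-1-Q)\ge-(Q-1).$$
With Eq. (11), this gives $F'\ge2Q(V-1)-2(Q-1)=\Theta$. ∎

*Proof of Thm. 3.* By Lemmas 5 and 6, the value of $\min F$ decides whether $\Phi$ is satisfiable. The parameters satisfy $Q\lesssim2^{\rho\nu/2}$ and $v^2,\Lambda_1\lesssim2^{(1-\rho/2)\nu}$. Hence
$$C=O\big(Q(v^2+P\Lambda_1+Pv)\big)\lesssim2^\nu,\qquad k=4P\,2^{N_0}+O(C)\lesssim2^\nu .$$

All costs lie in $[-\Pi,\Pi]$, so $R\le26Q^2$. If $\rho=0$, then $X=0$ and $Q=1345$, so $R<5\cdot10^7$. If $\rho>0$, append frames of cost zero until $n\ge Q^{2/\rho}$. This does not affect the two lemmas, and it ensures that $R\le26n^\rho$.

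In both cases $n\lesssim2^\nu$, and the score and the twelve costs of each frame can be written down in time $\lesssim2^\nu$. The assumed algorithm then runs in time
$$\lesssim2^{\nu(5/2+\rho/4-\varepsilon)}=2^{N-\varepsilon\nu}\le2^{(1-\varepsilon/3)N}. \qquad ∎$$

The same instances show, without any assumption, that the term $T^{1/2}R^{1/4}$ in Thm. 1 is sharp up to a factor $n^{o(1)}$. Take an unsatisfiable formula of polynomial size, so that $n=2^{\nu+o(\nu)}$ and $T/k=n^{o(1)}$. The construction in Lemma 5, with $\delta=1$ and all offsets zero, has $F'=\Theta$. By Eq. (10), every minimizer has $B<2v$. It therefore has a gap of at least $V\ge2^{N_2+N_3}=n^{1/2+\rho/4-o(1)}$.

## 7. FUTURE WORK

The hard instances use tempi that no performer would choose. If the tempo ratios are capped by a constant, the recursion of Fig. 1 takes quadratic time, but it may miss the best alignment. It would be useful to have a test, running in quadratic time and succeeding on realistic recordings, that certifies the capped solution as globally optimal.

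Two narrower questions also remain. Our lower bound for bounded features needs a large constant range, and we do not know whether it holds for costs in $\{0,1\}$. Our upper bound gives the notes of a chord a common start time, and extending Thm. 1 to chords that spread over a few frames would cover the full procedure of [11].
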